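# BOOSTING LIPSCHITZ DIFFUSION MODELS BY LINEAR SOLVES: DIMENSION-FREE ERROR REDUCTION FOR REGULAR TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernelized stochastic interpolants reuse pretrained diffusion models as features in a linear regression, and experiments suggest that this turns weak models into strong ones. We prove a boosting theorem of this kind in high dimension. The target on $\mathbb R^d$ is assumed to be regular: its per-coordinate second moment and its posterior covariances under Gaussian noise are bounded by a constant. The pretrained model is any Lipschitz denoiser of the same scale, and need not be a gradient or consistent across noise levels. Let $\mathcal E$ be its excess denoising loss, measured down to noise variance $1/2$. We derive one feature from this model by Langevin relaxation and add the monomials of degree at most $k$. One linear solve per time step then samples the target, smoothed by unit noise, with KL error at most $Ce^{-c\sqrt k}\mathcal E+\varepsilon$, in time $(dk)^{O(k)}\varepsilon^{-O(1)}$. The constants do not depend on $d$, so the error can be cut by any fixed factor in polynomial time, down to inverse-polynomial accuracy. We also determine the statistical value of such a model. For large $d$, $1/d\le\varepsilon\le1/8$ and $C\varepsilon\le\mathcal E\le d$, the minimax sample size for squared Hellinger error $\varepsilon$ is $d^{\Theta(\log(\mathcal E/\varepsilon))}$.

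## 1 INTRODUCTION

Imperfect diffusion models are plentiful. Some were stopped early, and others were trained on a neighboring domain. The paper *Training-free generative modeling by kernelizing pretrained diffusion models* [KPD] proposes to recycle them: their velocity fields serve as features, and the drift of a new generative model is fitted by solving a linear system at each time (see also Coeurdoux et al., 2026). Its experiments show large gains. Its exact-recovery theorem, however, needs a characteristic kernel, which finitely many features do not provide. The question raised by the experiments is thus left open: **by how much can a linear solve improve a pretrained model, and at what cost?**

Dimension is the obstacle. A trivial model typically has error of order $d$. Guarantees for learning from scratch are measured against that scale, so they offer nothing to a model whose error is already $\sqrt d$ or $\log^3d$, although such a model may be nearly singular to the target. What is needed is a bound *proportional to the error of the pretrained model*. Appending polynomial features does not give such a bound on the drift, because the mistakes of a network can be too oscillatory for them to see.

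We show that the model can remove these mistakes by itself. A true denoiser at one noise level determines the denoiser at a slightly higher level, through the equilibrium of a Langevin dynamics. We run this dynamics with the weak model in place of the true one. The error of the resulting **relaxed model** is analytic, and every one of its derivatives is bounded by the original error times a constant that does not involve $d$. Polynomials of dimension-free degree can then fit it.

Our contributions concern regular targets and Lipschitz weak models (Definitions 2.1 and 2.2), with generation stopped at a fixed noise level:

- **A boosting theorem.** With the relaxed model and polynomials of degree $k$, the linear system has drift error at most $Ce^{-c\sqrt k}$ times the excess loss of the weak model, the latter measured down to half the final noise variance (Theorem 2.4).
- **An end-to-end guarantee.** The same factor applies to the KL error of an explicit sampler fitted on finitely many data points. For fixed $k$ its cost is polynomial in $d$ (Theorem 2.5).
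- **The value of a pretrained model.** In the parameter range given in the abstract, $d^{\Theta(\log(\mathcal E/\varepsilon))}$ samples are necessary and sufficient to go from excess loss $\mathcal E$ to squared Hellinger error $\varepsilon$ (Theorem 3.1).
- **The role of relaxation.** With the raw model as a feature, polynomials of any fixed degree can fail to reduce the drift error (Proposition 3.2).

For example, let $\varepsilon$ be a small constant. Without a pretrained model, every method needs $d^{\Omega(\log d)}$ samples on regular targets. Given a model with polylogarithmic excess loss, our sampler runs in time $d^{O((\log\log d)^2)}$.

### 1.1 RELATED WORK

We use the **stochastic interpolants** of Albergo et al. (2023) and the linear systems of [KPD]. Averaging of scores is analyzed by Razafindralambo et al. (2026). Pretrained scores have also been **corrected with target data**, through density ratios (Kim et al., 2023; Ouyang et al., 2024) or a second regression (Yang & Madrid Padilla, 2026). We assume no structure for the correction beyond the Lipschitz bounds on model and target. Its smoothness is produced by the relaxation. The inner dynamics is familiar from proximal sampling (Lee et al., 2021) and reverse diffusion Monte Carlo (Huang et al., 2024), and Daras et al. (2023) use consistency across noise levels as a training signal.

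**Polynomial score regression** was used for Gaussian mixtures by Gatmiry et al. (2024) and Chen et al. (2024). The preprint [LD] studies learning from scratch under dimension-free regularity, and includes sample bounds for noisy scores. When $\mathcal E$ has order $d$ our results are from-scratch statements of that kind, and we claim no priority for that case. To our knowledge, the dependence on $\mathcal E/\varepsilon$ in place of $d/\varepsilon$ is new.

**Dimension-free polynomial approximation** was taken as a hypothesis by Bizeul & Klartag (2025). It is proved for Lipschitz functions under strongly log-concave laws in [GR], and Chandrasekaran et al. (2026) obtain low-degree approximation from localization schemes. Our Lemma B.2 belongs to this circle of ideas and adapts the Rayleigh quotient computation of Klartag & Putterman (2021). Lipschitz approximation rates alone would leave an error proportional to $d$. The new steps here are the relative estimate of Proposition B.1, its conversion into a root-exponential rate, and the matching sample bounds.

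## 2 BOOSTING WITH KERNELIZED STOCHASTIC INTERPOLANTS

### 2.1 INTERPOLANTS, TARGETS, AND WEAK MODELS

Let $a\sim\mu$ and $z\sim\gamma=\mathsf N(0,\mathrm{Id})$ be independent vectors in $\mathbb R^d$, $d\ge2$, and let $I_t=\alpha_tz+\beta_ta$. We use the signal-to-noise ratio $s=\beta_t^2/\alpha_t^2$ as time. Then $\beta_tI_t/\alpha_t^2$ has the law $\rho_s$ of $Y_s=sa+B_s$, where $B$ is an independent Brownian motion. The denoiser $\mathbb E[a\mid Y_s=y]$ is

$$m_s=\nabla\log Z_s,\qquad Z_s(y)=\mathbb E\,e^{\langle y,a\rangle-s|a|^2/2}.$$

The velocity of the interpolant is $\frac{\dot\alpha_t}{\alpha_t}x+\big(\dot\beta_t-\frac{\dot\alpha_t\beta_t}{\alpha_t}\big)m_s(\beta_tx/\alpha_t^2)$, so estimating velocities and estimating denoisers are equivalent. For another Brownian motion $W$,

$$dY_s=m_s(Y_s)\,ds+dW_s,\qquad Y_0=0. \tag{1}$$

We generate $\rho_1=\mu*\gamma$. Other noise levels reduce to this one by rescaling $a$.

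Fix $L\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $L$. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|_s$, $\langle\cdot,\cdot\rangle_s$ for the norm and inner product of $L^2(\rho_s)$. The polynomials of degree at most $k$ form the space $\mathcal P_k$.

**Definition 2.1** (Regular target). *The law $\mu$ is **regular** if $Z_0$ is finite everywhere, $\mathbb E|a|^2\le Ld$, and the posterior covariance $\Gamma_s=\nabla m_s$ satisfies $\Gamma_s(y)\preceq L\,\mathrm{Id}$ for all $s\in[0,2]$ and all $y$.*

Examples are the centered $L^{-1}$-strongly log-concave laws, and rotated products of arbitrary laws supported in centered balls of radius $\sqrt L$.

**Definition 2.2** (Weak model). *A **weak model** is a measurable map $g:[0,2]\times\mathbb R^d\to\mathbb R^d$ such that each $g_s$ is $L$-Lipschitz and $|g_s(0)|^2\le Ld$. Its **excess loss** is*

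$$\mathrm{Err}(\mu,g)=\frac12\int_0^2\|m_s-g_s\|_s^2\,ds .$$

This is the usual Girsanov bound on the KL error of the sampler driven by $g$ up to $s=2$.

### 2.2 RELAXED MODELS AND THE BOOSTING THEOREM

**Definition 2.3** (Relaxed model). *For $s\in[0,1]$ and $\tau\in[\frac1{4L},\frac1{2L}]$, let $\bar x_{s,\tau}(y)$ be the stationary mean of*

$$dX_u=\Big(g_{s+\tau}(X_u)-\frac{X_u-y}{\tau}\Big)du+\sqrt2\,dW_u. \tag{2}$$

*Put $v_{s,\tau}(y)=(\bar x_{s,\tau}(y)-y)/\tau$. The **relaxed model** $v_s$ is the uniform average of $v_{s,\tau}$ over $\tau$.*

Two solutions of (2) with the same noise approach each other at rate $e^{-Lu}$. The stationary law is therefore unique and cheap to sample. If $g=m$, it is the law of $Y_{s+\tau}$ given $Y_s=y$, and then $v=m$.

Let $\Phi_s(y)$ be the vector of all monomials of degree at most $k$ in $y/\sqrt s$.

**Theorem 2.4.** *Let $\mu$ be regular, let $g$ be a weak model, and let $s\in(0,1]$ and $k\ge0$. Let the matrix $\eta_s$ solve*

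$$K_s\eta_s=\mathbb E\big[\Phi_s(Y_s)\,(a-v_s(Y_s))^\top\big],\qquad K_s=\mathbb E\big[\Phi_s(Y_s)\Phi_s(Y_s)^\top\big]. \tag{3}$$

*Then*

$$\|m_s-v_s-\eta_s^\top\Phi_s\|_s^2\le Ce^{-c\sqrt k}\,\mathrm{Err}(\mu,g).$$

Equation (3) is the linear system of [KPD] for polynomial vector fields and the feature $v_s$, with the weight of $v_s$ held at one. Freeing that weight, or adding other pretrained features, can only lower the left side.

Appendix B contains the proof, which rests on the identity

$$m_s(y)-v_{s,\tau}(y)=\frac1\tau\int_0^\infty\mathbb E_y\big[\mathsf J_u\,(m_{s+\tau}-g_{s+\tau})(X_0)\big]\,du. \tag{4}$$

Here $X$ solves (2), $X_0$ has the *true* conditional law of $Y_{s+\tau}$, and $\mathsf J_u$ is the Jacobian of the flow. The error of the weak model enters linearly and is evaluated only at data-distributed points, where it is known to be small. Moreover, $y$ enters only through an exponential tilt of the path law. We can therefore differentiate (4) any number of times without differentiating $g$ again.

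### 2.3 PRACTICAL CONSIDERATIONS

We evaluate $v_s(y)$ by Monte Carlo. Given an integer $T\ge25L$, draw $\tau$ uniformly, run $T^2$ Euler steps of size $1/T$ for (2) starting at $y$, and record $(X-y)/\tau$. Let $\tilde v_s(y)$ be the mean of $T$ independent records. Each evaluation uses fresh randomness.

---

**Algorithm 1:** Boosted generation

**input:** weak model $g$, data $a_1,\dots,a_N$, degree $k$, step $h=1/n$, ridge $\lambda$, budget $T$

**for** $s=h,2h,\dots,1-h$ **do**

- draw $z_l\sim\gamma$ and set $y_l=sa_l+\sqrt s\,z_l$ for $l=1,\dots,N$;
- form $\hat K_s=\frac1N\sum_l\Phi_s(y_l)\Phi_s(y_l)^\top$ and $\hat r_s=\frac1N\sum_l\Phi_s(y_l)(a_l-\tilde v_s(y_l))^\top$;
- solve $(\hat K_s+\lambda\,\mathrm{Id})\hat\eta_s=\hat r_s$ and set $\hat m_s=\tilde v_s+\hat\eta_s^\top\Phi_s$.

**generate:** from $\hat Y_0=0$, with $\hat m_0=0$, iterate $\hat Y_{s+h}=\hat Y_s+h\,\hat m_s(\hat Y_s)+\sqrt h\,z$ with fresh $z\sim\gamma$

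**output:** $\hat Y_1$

---

**Theorem 2.5.** *Let $k\ge1$ and $\varepsilon\in(0,1]$. The parameters of Algorithm 1 can be chosen from $(d,k,\varepsilon,L)$ so that it uses at most $(dk)^{Ck}\varepsilon^{-C}$ samples, calls to $g$, and arithmetic operations, and so that the following holds. For every regular $\mu$ and every weak model $g$, with probability at least $9/10$ over the fitting stage, the law $\hat\rho$ of $\hat Y_1$ satisfies*

$$\mathrm{KL}(\mu*\gamma\,\|\,\hat\rho)\le Ce^{-c\sqrt k}\,\mathrm{Err}(\mu,g)+\varepsilon .$$

The proof is in Appendix C. If $\mathrm{Err}(\mu,g)\le\mathcal E$ and $\mathcal E\ge2\varepsilon$, a degree of order $\log^2(\mathcal E/\varepsilon)$ gives error $2\varepsilon$ in every dimension.

After enlarging $L$, the theorem covers both settings of [KPD]. For a **mixture of weak experts**, any combination $\sum_i\eta^i_sg^i_s$ with $\sum_i|\eta_s^i|$ bounded is a weak model, so our factor multiplies whatever the ensemble has gained. For **cross-domain enhancement**, the exact denoiser of a regular source $\nu$ is a weak model, and its excess loss is at most $\mathrm{KL}(\mu\|\nu)$ by (8) below.

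## 3 LIMITS OF BOOSTING

### 3.1 THE VALUE OF A PRETRAINED MODEL

Write $H^2(p,q)=1-\int\sqrt{pq}$, so that $H^2\le\mathrm{KL}$. Let $\mathcal M(g,\mathcal E)$ be the set of regular $\mu$ with $\mathrm{Err}(\mu,g)\le\mathcal E$. Let $N^*(d,\mathcal E,\varepsilon)$ be the least $N$ with the following property. For every weak model $g$, some estimator that knows $g$ and sees $N$ samples from $\mu$ achieves $H^2(\hat\rho,\mu*\gamma)\le\varepsilon$ with probability at least $2/3$, for every $\mu\in\mathcal M(g,\mathcal E)$. Its running time is unrestricted.

**Theorem 3.1.** *If $d\ge C$, $1/d\le\varepsilon\le1/8$ and $C\varepsilon\le\mathcal E\le d$, then*

$$d^{\,c\log(\mathcal E/\varepsilon)}\le N^*(d,\mathcal E,\varepsilon)\le d^{\,C\log(\mathcal E/\varepsilon)} .$$

*The lower bound holds already for strongly log-concave targets, with $g$ the exact denoiser of $\gamma$.*

Up to constants in the exponent, each halving of the error thus costs a fixed power of $d$, whatever the starting error. The proof is in Appendix D.

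### 3.2 RAW FEATURES AND THE RATE IN THE DEGREE

Let $\mu$ be uniform on $\{-1,1\}^d$. It is regular, with $m_s(y)_i=\tanh y_i$.

**Proposition 3.2.** *For this target, the weak model $g_s(y)_i=\tanh y_i+d^{-1/2}\sin(\sqrt d\,y_i)$ has $\mathrm{Err}(\mu,g)\le1$. For fixed $s\in(0,1]$ and $k$, both $\|m_s-g_s\|_s^2$ and $\inf_{\eta\in\mathbb R,\,q\in\mathcal P_k^d}\|m_s-\eta g_s-q\|_s^2$ tend to $1/2$ as $d\to\infty$.*

*Proof.* We have $\|m_s-g_s\|_s^2=\mathbb E\sin^2(\sqrt d\,Y_{s,1})\le1$, and this tends to $1/2$ by the Riemann–Lebesgue lemma. Let $\Pi^\perp$ project off the univariate polynomials of degree at most $k$, in $L^2$ of the law of $Y_{s,1}$. Since $\rho_s$ is a product measure, the infimum over $q$ equals

$$\big\|\sqrt d\,(1-\eta)\,\Pi^\perp\tanh-\eta\,\Pi^\perp\sin(\sqrt d\,\cdot)\big\|^2 .$$

The sine converges weakly to zero, and $\Pi^\perp\tanh\neq0$. The expression is therefore $(1+o(1))\big[d(1-\eta)^2\|\Pi^\perp\tanh\|^2+\eta^2/2\big]$, uniformly in $\eta$. Its infimum tends to $1/2$. $\square$

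On the same example, the relaxed feature gives drift error at most $Ce^{-c\sqrt k}$ for all $d$.

The exponent $\sqrt k$ in Theorem 2.4 cannot be improved. Take the same target and $g=0$, so that $v=0$ and $\mathrm{Err}(\mu,g)\le d$. A rate $e^{-\omega(\sqrt k)}$ would force the same decay on the Hermite coefficients of $\tanh$ under $\mathsf N(s,s)$. Such decay implies an entire extension (Hille, 1940), whereas $\tanh$ has poles.

## 4 CONCLUSION

For regular targets at a fixed noise level, Langevin relaxation and linear solves reduce the error of any Lipschitz pretrained model by a factor that depends on the polynomial degree and not on the dimension. The exponent of the sample complexity is set by the ratio between the initial and the desired error.

The efficient method has exponent $\log^2(\mathcal E/\varepsilon)$, while the optimal sample exponent is $\log(\mathcal E/\varepsilon)$. We do not know whether the latter is attainable in running time. Our constants grow exponentially in $L$, and we make no claim about performance on image data.

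# A DENOISERS, GENERATORS, AND EXPONENTIAL TILTS

Put $\kappa=8L$. The law $\rho_s$ has density $Z_s$ with respect to $\mathsf N(0,s\,\mathrm{Id})$, and $(\partial_s+\frac12\Delta)Z=0$. Given $Y_s=y$, the vector $Y_{s+\tau}$ has law

$$\pi_y(dx)=\frac{Z_{s+\tau}(x)}{Z_s(y)}\,\mathsf N(y,\tau\,\mathrm{Id})(dx). \tag{5}$$

Its mean is $y+\tau m_s(y)$, and $\pi_y(m_{s+\tau})=m_s(y)$. If $\tau\le1/(2L)$ and $s+\tau\le2$, then $\pi_y$ is $L$-strongly log-concave. The Brascamp–Lieb inequality then gives $\mathrm{Var}_{\pi_y}f\le L^{-1}\pi_y(|\nabla f|^2)$.

The next lemma uses a known device, the iteration of a Poincaré inequality on Appell polynomials.

**Lemma A.1.** *Let $\xi$ have finite exponential moments and satisfy $\mathrm{Var}f(\xi)\le\sigma^2\mathbb E|\nabla f(\xi)|^2$. Let $\zeta\sim\mathsf N(0,\omega^2\mathrm{Id})$ be independent of $\xi$, with $\omega\ge0$. For a square-integrable random vector $G$ on the same space, put $F(h)=\mathbb E[Ge^{\langle h,\xi+\zeta\rangle}]/\mathbb Ee^{\langle h,\xi+\zeta\rangle}$. Then*

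$$|\nabla^jF(0)|\le(\mathbb E|G|^2)^{1/2}\sum_{i+l=j}\binom ji\,i!\,\sigma^i\sqrt{l!}\,\omega^l .$$

*Proof.* Let $A_i(x)$ be the $i$th derivative of $e^{\langle h,x\rangle}/\mathbb Ee^{\langle h,\xi\rangle}$ at $h=0$. For $i\ge1$ and a symmetric tensor $S$, the polynomial $\langle S,A_i\rangle$ has mean zero under $\xi$. Its $p$th partial derivative is $i\langle S_p,A_{i-1}\rangle$, where $S_p$ is the $p$th slice of $S$. By induction, $\mathbb E\langle S,A_i(\xi)\rangle^2\le(i!\sigma^i)^2|S|^2$. Symmetrization extends this to all $S$.

The corresponding tensors $\mathsf H_l$ for $\zeta$ are Hermite tensors, and $\mathbb E\langle S,\mathsf H_l(\zeta)\rangle^2\le l!\,\omega^{2l}|S|^2$. By independence, the second-moment operator of $A_i\otimes\mathsf H_l$ is the tensor product of the two second-moment operators. The Leibniz rule and Cauchy–Schwarz give the claim for scalar $G$. For vectors, sum the squares over components. $\square$

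**Lemma A.2.** *For $s\le3/2$, $j\ge1$ and $\theta,y\in\mathbb R^d$, we have $|\nabla^j\langle\theta,m_s\rangle(y)|\le j!\,\kappa^j|\theta|$.*

*Proof.* Take $\tau=1/(2L)$ and $X\sim\pi_y$. The law $\pi_{y+h}$ is the tilt of $\pi_y$ by $e^{\langle h,X\rangle/\tau}$. Apply Lemma A.1 with $\xi=X/\tau$, $\sigma^2=4L$, $\omega=0$ and $G=\langle\theta,m_{s+\tau}(X)-m_s(y)\rangle$. The Poincaré inequality gives $\mathbb EG^2\le L|\theta|^2$. $\square$

Define

$$\mathcal G=\partial_s+\tfrac12\Delta+m_s\cdot\nabla,\qquad\mathcal L=\Delta+(m_s-y/s)\cdot\nabla,\qquad P_{s,t}f(y)=\mathbb E[f(Y_t)\mid Y_s=y].$$

The heat equation for $Z$ gives $\mathcal Gm=0$ and $\mathcal G\log Z=\frac12|m|^2$.

Call a smooth function *tame* if it and all its derivatives grow at most polynomially in $y$. By Lemma A.2, the drift of (1) has bounded spatial derivatives of all positive orders for $s\le3/2$. Hence, for tame $f$ and $t\le3/2$, the function $u_s=P_{s,t}f$ is tame on $[0,t]\times\mathbb R^d$ and solves $\mathcal Gu=0$. Also, $\Gamma_0\preceq L\,\mathrm{Id}$ makes $\mu$ sub-Gaussian. For tame functions, Itô's formula and integration by parts therefore give

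$$\frac d{ds}\langle u,f\rangle_s=\langle\mathcal Gu,f\rangle_s+\langle u,\mathcal Gf\rangle_s+\langle\nabla u,\nabla f\rangle_s,\qquad\langle\nabla u,\nabla f\rangle_s=-\langle u,\mathcal Lf\rangle_s, \tag{6}$$

and Bochner's formula reads

$$\|\mathcal Lf\|_s^2=\|\nabla^2f\|_s^2+s^{-1}\|\nabla f\|_s^2-\langle\Gamma_s\nabla f,\nabla f\rangle_s. \tag{7}$$

Finally, let $\nu$ be a second regular law, and keep $\mathcal G$ and the norms attached to $\mu$. Then $\mathcal G\log(Z^\mu/Z^\nu)=\frac12|m^\mu-m^\nu|^2$, so for $t\le2$

$$\mathrm{KL}(\rho_t^\mu\|\rho_t^\nu)=\frac12\int_0^t\|m_s^\mu-m_s^\nu\|_s^2\,ds. \tag{8}$$

# B PROOF OF THEOREM 2.4

## B.1 THE ERROR OF THE RELAXED MODEL IS ANALYTIC

**Proposition B.1.** *For $s\in(0,1]$, the field $m_s-v_s$ is tame in $y$, and for all $j\ge0$*

$$\|\nabla^j(m_s-v_s)\|_s\le12\,j!\,\kappa^j\sqrt{L\,\mathrm{Err}(\mu,g)} .$$

*Proof.* Fix $\tau$ and put $e=m_{s+\tau}-g_{s+\tau}$. Assume first that $g_{s+\tau}$ is smooth, with bounded derivatives of all positive orders.

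Let $\mathcal A$ be the generator of (2), and let $F_u(x)=\mathbb E[X_u\mid X_0=x]$. Then $\nabla F_u(x)=\mathbb E[\mathsf J_u\mid X_0=x]$, where

$$\dot{\mathsf J}_u=\big(\nabla g_{s+\tau}(X_u)-\tau^{-1}\mathrm{Id}\big)\mathsf J_u,\qquad\mathsf J_0=\mathrm{Id},\qquad\|\mathsf J_u\|_{\rm op}\le e^{-Lu}.$$

By (5), $\pi_y$ is invariant for $\mathcal A+e\cdot\nabla$. Writing $\mathbb E_y$ for expectation under (2) with $X_0\sim\pi_y$, we get

$$\frac d{du}\pi_y(F_u)=\pi_y(\mathcal AF_u)=-\mathbb E_y[\mathsf J_ue(X_0)].$$

Now $\pi_y(F_0)=y+\tau m_s(y)$, and $\pi_y(F_u)\to y+\tau v_{s,\tau}(y)$ as $u\to\infty$. Integrating proves (4).

The vector $G=\mathsf J_ue(X_0)$ is a functional of the path $X_{[0,u]}$ with no explicit dependence on $y$. Replacing $y$ by $y+h$ tilts the initial law and adds the constant $h/\tau$ to the drift. By Girsanov's theorem, it tilts the path law by $e^{\langle h,\xi+\zeta\rangle}$, where

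$$\xi=X_0/\tau,\qquad\zeta=W_u/(\sqrt2\,\tau).$$

These vectors are independent. Lemma A.1 applies with $\sigma^2\le16L$, $\omega^2\le8L^2u$ and $\mathbb E_y|G|^2\le e^{-2Lu}\pi_y(|e|^2)$. By Cauchy–Schwarz, $\int_0^\infty(Lu)^{l/2}e^{-Lu}du\le\sqrt{l!}/L$. Since $1/(\tau L)\le4$, we obtain

$$|\nabla^j(m_s-v_{s,\tau})(y)|\le4(j+1)!\,(16L)^{j/2}\,\pi_y(|e|^2)^{1/2}\le4\,j!\,\kappa^j\,\pi_y(|e|^2)^{1/2}. \tag{9}$$

The bounds are locally uniform in $y$, which justifies differentiating under the integral.

For a general Lipschitz $g_{s+\tau}$, mollify it. By contraction, a perturbation of $g_{s+\tau}$ of uniform size $\delta$ changes $v_{s,\tau}$ by at most $4\delta$. The Arzelà–Ascoli theorem then passes smoothness and (9) to the limit.

The right side of (9) grows at most linearly in $y$, uniformly in $\tau$, which gives tameness. Its norm in $L^2(\rho_s)$ is $4j!\kappa^j\|e\|_{s+\tau}$. The average of $\|e\|_{s+\tau}$ over $\tau$ is at most $\sqrt{8L\,\mathrm{Err}(\mu,g)}$, and Minkowski's inequality finishes the proof. $\square$

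## B.2 NOISE ERASES FUNCTIONS ORTHOGONAL TO LOW DEGREES

**Lemma B.2.** *Let $0<s\le t\le1$, and let $\psi$ be a polynomial orthogonal to $\mathcal P_k$ in $L^2(\rho_t)$. Then*

$$\|P_{s,t}\psi\|_s^2\le(s/t)^{(k+1)e^{-L}}\|\psi\|_t^2 .$$

*Proof.* Assume $\psi\ne0$, and put $u_s=P_{s,t}\psi$ and $A(s)=\|u_s\|_s^2$. For $s<t$, Bayes' rule gives

$$u_s(y)=\frac{\mathbb E[\psi(Y_t)\,\Omega]}{\mathbb E\,\Omega},\qquad\Omega=\exp\Big(\frac{\langle y,Y_t\rangle}{t-s}-\frac{s|Y_t|^2}{2t(t-s)}\Big).$$

Set $(s,y)=(\sigma^2,\sigma w)$. The $j$th derivative of $\Omega$ at $\sigma=0$ is a polynomial in $Y_t$ of degree at most $j$. So the derivatives of $\sigma\mapsto u_{\sigma^2}(\sigma w)$ of orders $0,\dots,k$ vanish at zero. By tameness, the next derivative is bounded by a polynomial in $|w|$. Since $Y_s/\sqrt s$ has bounded moments, $A(s)=O(s^{k+1})$ as $s\to0$. The implied constant will play no role.

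Gaussian convolution is injective, so $u_s\neq0$ for $s>0$. As $u_s$ has mean zero, it is nonconstant. Thus $A>0$ and, by (6), $A'=\|\nabla u\|_s^2>0$. From $\mathcal G\nabla u=-\Gamma\nabla u$, (6) and (7),

$$A''=\|\nabla^2u\|_s^2-2\langle\Gamma\nabla u,\nabla u\rangle_s=\|\mathcal Lu\|_s^2-\frac{A'}s-\langle\Gamma\nabla u,\nabla u\rangle_s\ge\frac{(A')^2}A-\frac{A'}s-LA'.$$

The last step uses $A'=-\langle u,\mathcal Lu\rangle_s$. Hence $\Lambda=sA'/A$ satisfies $(\log\Lambda)'\ge-L$, so $e^{Ls}\Lambda$ is nondecreasing. Its limit at zero is at least $k+1$, since a smaller limit would contradict $A(s)=O(s^{k+1})$. Therefore $\Lambda\ge(k+1)e^{-L}$, and integration gives the claim. $\square$

## B.3 APPROXIMATION OF ANALYTIC FUNCTIONS

**Proposition B.3.** *Let $t\in(0,1]$, and let $f$ be a tame scalar or vector field with $\|\nabla^jf\|_t\le j!\kappa^j$ for all $j\ge0$. If $n\ge1$ and $k\ge512e^{L+2}\kappa^2n^2$, then $f$ is within $6e^{-n}$ in $L^2(\rho_t)$ of a polynomial field of degree at most $k$.*

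*Proof.* We write $f$, up to a small error, as the Gaussian smoothing of a function at a slightly earlier time, and then use Lemma B.2. Put $R=8n\kappa$ and, for $l\le2n$,

$$\|f\|_{s,l}^2=\sum_{j=0}^lR^{-2j}\|\nabla^jf\|_s^2 .$$

The hypothesis gives $\|f\|_{t,2n}^2\le16/15$.

*Step 1: two operator bounds.* For tame $\phi$, let $\mathcal K_j\phi=\nabla^j(m\cdot\nabla\phi)-m\cdot\nabla\nabla^j\phi$. Each Leibniz term contracts the component index of some $\nabla^im$ with one index of $\nabla^{j-i+1}\phi$. For $j\le2n$, Lemma A.2 gives

$$|\mathcal K_j\phi|\le\sum_{i=1}^j\binom ji\,i!\,\kappa^i|\nabla^{j-i+1}\phi|\le\sum_{i=1}^j(R/4)^i|\nabla^{j-i+1}\phi| .$$

By Young's convolution inequality, $\sum_{j\le l}R^{-2j}\|\mathcal K_j\phi\|_s^2\le R^2\|\phi\|_{s,l}^2$.

If $\mathcal Gu=0$, then $\mathcal G\nabla^ju=-\mathcal K_ju$, so (6) gives $\frac d{ds}\|u\|_{s,l}^2\ge-2R\|u\|_{s,l}^2$. Hence

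$$\|P_{s,r}\phi\|_{s,l}\le e^{R(r-s)}\|\phi\|_{r,l}. \tag{10}$$

Next, $\nabla^j\mathcal L\phi=\mathcal L\nabla^j\phi+\mathcal K_j\phi-(j/s)\nabla^j\phi$. For $s\in[t/2,t]$ and $l+2\le2n$, formula (7) and $\Gamma\succeq0$ yield

$$\|\mathcal L\phi\|_{s,l}\le\Big(R^2+\frac R{\sqrt s}+R+\frac{2n}s\Big)\|\phi\|_{s,l+2}\le\frac{2R^2}t\|\phi\|_{s,l+2}. \tag{11}$$

*Step 2: a truncated series.* Define

$$f^0_s=P_{s,t}f,\qquad f^{i+1}_s=-\int_s^tP_{s,r}\mathcal Lf^i_r\,dr,\qquad F=\sum_{i=0}^{n-1}f^i .$$

Then $F_t=f$ and $\mathcal Gf^{i+1}=\mathcal Lf^i$, so $(\mathcal G-\mathcal L)F=-\mathcal Lf^{n-1}$. With $x(s)=2R^2(t-s)/t$, induction using (10) and (11) gives, for $s\in[t/2,t]$ and $i<n$,

$$\|f_s^i\|_{s,2n-2i}\le e^{R(t-s)}\frac{x(s)^i}{i!}\|f\|_{t,2n}.$$

*Step 3: duality.* Let $\psi$ be a polynomial field of unit norm whose components are orthogonal to $\mathcal P_k$, and let $u_s=P_{s,t}\psi$. By (6), $\frac d{ds}\langle u,F\rangle_s=-\langle u,\mathcal Lf^{n-1}\rangle_s$. Also $\|u_s\|_s\le1$.

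Take $s_0=(1-\delta)t$ with $\delta=(128e^2\kappa^2n)^{-1}$. Then $x(s_0)=n/e^2$ and $R(t-s_0)\le1$. Lemma B.2 gives $\|u_{s_0}\|_{s_0}\le\exp(-\delta ke^{-L}/2)\le e^{-2n}$. Integrating from $s_0$ to $t$,

$$|\langle\psi,f\rangle_t|\le e\,\|f\|_{t,2n}\Big(e^{-2n}e^{x(s_0)}+\frac{x(s_0)^n}{n!}\Big)\le6e^{-n}.$$

Polynomials are dense in $L^2(\rho_t)$, because $\rho_t$ has exponential moments. The supremum of the left side over $\psi$ is therefore the distance to be bounded. $\square$

*Proof of Theorem 2.4.* Since $\mathbb E[a\mid Y_s]=m_s(Y_s)$, system (3) says that $\eta_s^\top\Phi_s$ is the orthogonal projection of $m_s-v_s$ on $\mathcal P_k^d$. Normalize this field using Proposition B.1, and apply Proposition B.3 with the largest admissible $n$. If no $n\ge1$ is admissible, then $k\le C$, and the case $j=0$ of Proposition B.1 suffices. $\square$

# C PROOF OF THEOREM 2.5

**Monte Carlo error.** We use the standard synchronous coupling. The drift $\mathsf b$ of (2) is $5L$-Lipschitz, and $\langle\mathsf b(x)-\mathsf b(x'),x-x'\rangle\le-L|x-x'|^2$. Its zero $x_*$ satisfies $|x_*-y|\le|g_{s+\tau}(y)|/L$, and $\mathbb E|X-x_*|^2\le d/L$ at stationarity.

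For $T\ge25L$, the map $x\mapsto x+\mathsf b(x)/T$ contracts by the factor $1-L/(2T)$. One Euler step from a stationary solution has $L^2$ error at most $C\sqrt d\,T^{-3/2}$. After $T^2$ steps, the chain is therefore within $C(\sqrt d+|y|)/\sqrt T$ in $L^2$ of a stationary solution. Each record has second moment at most $C(d+|y|^2)$. Averaging $T$ records gives

$$\mathbb E|\tilde v_s(y)-v_s(y)|^2\le C(d+|y|^2)/T,\qquad\mathbb E|\tilde v_s(y)|^2\le C(d+|y|^2). \tag{12}$$

**Regression error.** Fix a grid time $s>0$. Let $\bar v_s(y)=\mathbb E\tilde v_s(y)$, and let $\eta^*$ minimize $\mathcal R(\eta)=\|m_s-\bar v_s-\eta^\top\Phi_s\|_s^2$. Theorem 2.4 and (12) give

$$\mathcal R(\eta^*)\le Ce^{-c\sqrt k}\mathrm{Err}(\mu,g)+Cd/T,\qquad\|\eta^{*\top}\Phi_s\|_s\le C\sqrt d .$$

We bound the coefficients of a polynomial $p\in\mathcal P_k$ by its $L^2$ norm in $w=\sqrt s\,a+z$. Conditioning on $a$ and expanding in Hermite polynomials gives $\mathbb E|\nabla^jp(w)|^2\le k^j\,\mathbb Ep(w)^2$. The event $|w|^2\le4Ld$ has probability at least $1/2$. On it, express $\nabla^jp(0)$ by the finite Taylor expansion at $w$. This gives $|\nabla^jp(0)|^2\le(dk)^{Ck}\,\mathbb Ep(w)^2$, and hence $|\eta^*|\le(dk)^{Ck}$.

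Suppose that $|\hat K_s-K_s|\le\lambda/2$ and $|\hat r_s-\mathbb E\hat r_s|\le\lambda/2$. Up to an additive constant, the unpenalized empirical loss then differs from $\mathcal R(\eta)$ by at most $\lambda|\eta|^2+\lambda/2$. Since $\hat\eta_s$ minimizes the penalized loss,

$$\mathcal R(\hat\eta_s)\le\mathcal R(\eta^*)+2\lambda|\eta^*|^2+\lambda .$$

Choose $\lambda=\varepsilon(dk)^{-Ck}$ so that the last two terms total at most $\varepsilon/2$. By sub-Gaussianity and (12), the summands of $\hat K_s$ and $\hat r_s$ have second moments at most $(dk)^{Ck}$. Chebyshev's inequality and a union bound show that $N=n\lambda^{-2}(dk)^{Ck}$ samples make the supposition true at all grid times, with probability at least $9/10$.

**Generation error.** Condition on the fitted coefficients and on the seeds of $\tilde v$ used in generation. By (5), the log ratio of the true to the generated transition density is

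$$\log Z_{s+h}(Y_{s+h})-\log Z_s(Y_s)-\langle\hat m_s(Y_s),Y_{s+h}-Y_s\rangle+\tfrac h2|\hat m_s(Y_s)|^2 .$$

Its expectation under (1) is $\frac12\int_s^{s+h}\mathbb E|m_r(Y_r)-\hat m_s(Y_s)|^2dr$. The process $m_r(Y_r)$ is a martingale with differential $\Gamma_r\,dW_r$, so its increments over time at most $h$ have second moment at most $L^2dh$. The first step contributes at most $Cdh$. The chain rule, data processing and convexity of KL now give

$$\mathrm{KL}(\rho_1\|\hat\rho)\le Cdh+Cd/T+\tfrac12\max_s\mathcal R(\hat\eta_s).$$

Taking $n$ and $T$ to be large multiples of $d/\varepsilon$ proves the error bound. There are at most $(d+1)^k$ monomials, and each evaluation of $\tilde v$ makes $T^3$ calls to $g$. This gives the stated cost. $\square$

# D PROOF OF THEOREM 3.1

## D.1 UPPER BOUND

We show that few Hermite coefficients of a probability flow identify a member of $\mathcal M(g,\mathcal E)$. Take $\mu,\nu$ in this set. Put $e=m^\mu-m^\nu$ and $Q(s)=\|e_s\|_s^2$, with norms under $\rho^\mu_s$. Since $\mathcal Ge=-\Gamma^\nu e$ and $\nabla e$ is bounded, Itô's formula gives on $[0,2]$

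$$Q'\ge\|\nabla e\|_s^2-2LQ,\qquad\text{hence}\qquad\sup_{r\le s}Q(r)+\int_0^s\|\nabla e_r\|_r^2\,dr\le CQ(s). \tag{13}$$

*Step 1: the diameter.* Drive (1) for $\mu$ and $\nu$ by the same noise, and compare both drifts with the Lipschitz field $g$. Grönwall's inequality gives $\mathbb E|Y^\mu_s-Y^\nu_s|^2\le C\mathcal E$. Also,

$$|e_s(Y_s^\mu)|\le|(m_s^\mu-g_s)(Y_s^\mu)|+|(m_s^\nu-g_s)(Y_s^\nu)|+2L|Y_s^\mu-Y_s^\nu| .$$

Thus $\int_0^2Q\le C\mathcal E$, and (13) yields $Q(3/2)\le C\mathcal E$.

*Step 2: probability flows.* For each target and $s\le3/2$, define maps of $z$ by

$$V_s=z+\int_0^s\frac{G_r}{2\sqrt r}\,dr,\qquad G_s=m_s(\sqrt s\,V_s).$$

This is the probability flow of the interpolant $z+\sqrt s\,a$, so $\sqrt s\,V_s\sim\rho_s$ when $z\sim\gamma$. Below, $\|\cdot\|$ is the norm of $L^2(\gamma)$. Put $D=G^\mu-G^\nu$ and $U=V^\mu-V^\nu$. Then

$$\big|\,\|D_s\|-\sqrt{Q(s)}\,\big|\le L\sqrt s\,\|U_s\|,\qquad U_s=\int_0^s\frac{D_r}{2\sqrt r}\,dr. \tag{14}$$

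Grönwall's inequality and (13) give $\|U_s\|\le C\sqrt{Q(s)}$.

The Jacobians satisfy $\partial_s\nabla V_s=\frac12\Gamma_s(\sqrt sV_s)\nabla V_s$, so their operator norms are at most $C$. By Lemma A.2 with $j=2$ and the symmetry of $\nabla^3\log Z^\nu$, the matrix $\Gamma^\nu_s$ is $C$-Lipschitz in Hilbert–Schmidt norm. Therefore

$$2\|\partial_s\nabla U_s\|=s^{-1/2}\|\nabla D_s\|\le C\big(\|\nabla e_s\|_s+\|U_s\|+\|\nabla U_s\|\big).$$

Grönwall's inequality and (13) give $\|\nabla U_s\|\le C\sqrt{Q(s)}$, and hence

$$\|\nabla D_s\|\le C\sqrt s\,\big(\|\nabla e_s\|_s+\sqrt{Q(s)}\big). \tag{15}$$

*Step 3: low degrees determine the law.* Let $\Pi_k$ project on $\mathcal P_k^d$ in $L^2(\gamma)$, and put $\chi=\sup_{s\le3/2}\|\Pi_kD_s\|$. The Hermite expansion gives $\|D_s\|\le\chi+k^{-1/2}\|\nabla D_s\|$. Insert this and (15) in both parts of (14), and use (13). We get

$$\sqrt{Q(s)}\le C\chi+Ck^{-1/2}\big(\|\nabla e_s\|_s+\sqrt{Q(s)}\big).$$

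Square, and use $\|\nabla e\|_s^2\le Q'+2LQ$. For $k\ge C$ this gives $Q\le C_1\chi^2+(C_1/k)Q'$, where $C_1$ depends only on $L$. So $e^{-ks/C_1}(Q(s)-C_1\chi^2)$ is nondecreasing on $[0,3/2]$. Step 1 and (8) now yield

$$\mathrm{KL}(\rho_1^\mu\|\rho_1^\nu)\le C\chi^2+Ce^{-ck}\mathcal E. \tag{16}$$

*Step 4: counting.* We have $\|G_s\|^2\le Ld$. By the chain rule and $\mathcal Gm=0$, we also have $\partial_sG_s=-\frac12(\mathcal Lm_s)(\sqrt sV_s)$. Formula (7) and Lemma A.2 bound its norm by $C\sqrt{d/s}$. Thus $\|G_s-G_r\|\le C\sqrt{d|s-r|}$.

Let $\delta$ be a small multiple of $\sqrt\varepsilon$, and let $k=\lceil C\log(\mathcal E/\varepsilon)\rceil$. Quantize $\Pi_kG_s$ to precision $c\delta$ at $Cd/\delta^2$ equally spaced times. By (16), two targets with the same quantization have smoothed laws within Hellinger distance $\delta$. We obtain a $\delta$-net of cardinality at most $\mathcal N$, where

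$$\log\mathcal N=C\delta^{-2}d^2(d+1)^k\log(Cd/\delta).$$

The Le Cam–Birgé estimator (Birgé, 1983) attains Hellinger error $O(\delta)$ with probability at least $2/3$ from $O(\delta^{-2}\log\mathcal N)$ samples, on any class with such a net. Its constants are universal. Adding Gaussian noise to the data gives samples of $\rho_1$. Since $\varepsilon\ge1/d$, the upper bound follows.

## D.2 LOWER BOUND

Take $g_s(y)=y/(1+s)$, the denoiser of $\gamma$. We hide a small perturbation of degree $k$ in a block of coordinates and repeat it in many blocks. Set

$$b=\lfloor d^{1/8}\rfloor,\quad n=\lfloor d/b\rfloor,\quad\mathcal E_0=\min\{\mathcal E,\sqrt d/512\},\quad\beta^2=\mathcal E_0/n,\quad k=\Big\lfloor\tfrac12\log\frac{\mathcal E_0}{128\varepsilon}\Big\rfloor .$$

Then $\beta\le b^{-3/2}/16$. Under the hypotheses, $32\le k\le\sqrt b$ and $k\ge c\log(\mathcal E/\varepsilon)$. In particular $M=\binom bk\ge b^{k/2}\ge d^{k/20}$.

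For $\omega\in\{-1,1\}^M$, consider the multilinear polynomial

$$q_\omega(u)=M^{-1/2}\sum_{S\subset[b],\,|S|=k}\omega_S\prod_{i\in S}u_i .$$

By Hoeffding's inequality and a union bound over the vertices of the cube, at least half of all $\omega$ satisfy $|q_\omega|\le2\sqrt b$ on $[-1,1]^b$. A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. Greedy selection therefore gives at least $\frac12e^{M/8}$ such vectors at mutual distance at least $M/4$.

For each of them, put $f_\omega(x)=q_\omega(\sin x_1,\dots,\sin x_b)$. Let $\mu_\omega$ have $n$ independent blocks, each with density $1+\beta f_\omega$ relative to the standard Gaussian on $\mathbb R^b$. The remaining coordinates are independent standard Gaussians.

*Membership in the class.* By multilinearity, $f_\omega$ and its first and second partial derivatives are bounded by $2\sqrt b$. Hence $|\beta f_\omega|\le1/8$ and $\nabla^2\log(1+\beta f_\omega)\preceq\frac14\mathrm{Id}$. So $\mu_\omega$ is $\frac12$-strongly log-concave with $\mathbb E|a|^2\le2d$, and it is regular by the Brascamp–Lieb inequality. By (8) and data processing,

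$$\mathrm{Err}(\mu_\omega,g)\le\mathrm{KL}(\mu_\omega\|\gamma)\le n\beta^2=\mathcal E_0 .$$

*Separation.* After smoothing, a block has density $1+\beta\tilde f_\omega$ relative to $\mathsf N(0,2\,\mathrm{Id})$. Here $\tilde f_\omega$ is obtained by replacing each $\sin x_i$ with $e^{-1/4}\sin(y_i/2)$. Under this Gaussian law the factors are independent and centered, with variance $e^{-1/2}(1-e^{-1})/2>e^{-2}$. For distinct selected vectors, $\tilde f_\omega-\tilde f_{\omega'}$ thus has squared $L^2$ norm at least $e^{-2k}$.

Both block densities are at most $2$, so the blocks have squared Hellinger distance at least $\beta^2e^{-2k}/16$. Hellinger affinities multiply, which gives

$$H^2(\mu_\omega*\gamma,\mu_{\omega'}*\gamma)\ge1-\exp(-\mathcal E_0e^{-2k}/16)\ge1-e^{-8\varepsilon}>4\varepsilon .$$

*Conclusion.* An estimator with squared Hellinger error at most $\varepsilon$ identifies $\omega$. For uniform $\omega$, the mutual information between $\omega$ and $N$ samples is at most $N\mathcal E_0$. Fano's inequality gives $N\mathcal E_0+\log2\ge\frac23(M/8-\log2)$. Hence $N\ge c\,d^{k/20-1/2}\ge d^{k/40}$ for large $d$. $\square$
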